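\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ot}{\widetilde O}
\newcommand{\G}{\mathcal G}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wm}{\stackrel{\rm w}{\succeq}}
\newcommand{\bg}{\boldsymbol\gamma}

\begin{document}
\begin{frontmatter}

\title{How often are systems with random exponentiated Nadarajah--Haghighi
components stochastically ordered?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare two parallel systems, each with $n$ independent exponentiated
Nadarajah--Haghighi (ENH) components. Either the shape $\alpha$ or the scale
$\lambda$ varies between components, and its $2n$ values are drawn independently
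from a positive Lipschitz density on a compact interval in $(0,\infty)$. The
systems are ordered in the usual stochastic order with probability
$n^{-3/16+o(1)}$, while weak supermajorization of the parameters has probability
$n^{-1/4+o(1)}$. The hazard rate and likelihood ratio orders have probability
$n^{-\theta_1+o(1)}$, where $\theta_1\ge3\sqrt3/16$ is the persistence exponent of
the six-dimensional heat equation. In this model, therefore, majorization detects a
vanishing fraction of the stochastically ordered pairs, and a vanishing fraction of
the majorized pairs are hazard rate ordered. For random scales, the dispersive
order has polynomially small probability if $\alpha<2$ and superpolynomially small
probability if $\alpha\ge2$. The exponent $3/16$ also holds for series systems with
random power parameters and a common Archimedean survival copula, under a
regularity condition met by the positively dependent Clayton, Gumbel and Frank
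families.
\end{abstract}

\begin{keyword}
Exponentiated Nadarajah--Haghighi distribution \sep Stochastic ordering \sep
Majorization \sep Parallel system \sep Series system \sep Persistence exponent.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered lifetimes of $n$ components. A
series system fails at time $X_{1:n}$ and a parallel system at time $X_{n:n}$.
Since Pledger and Proschan \cite{pp}, the standard way to compare two heterogeneous
systems has been to assume a majorization relation between their parameter vectors.
This is done for exponential components in \cite{dkr,kk}, for scale models in
\cite{kt} and for Archimedean dependence in \cite{aho26}; see \cite{bz} for a
survey. Orders such as the hazard rate and convex transform orders have proved
harder, and counterexamples appear in \cite{bep,aho}. The sharp positive results
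mostly require one system to be homogeneous \cite{kx,yu}, or allow only two types
of component \cite{mas}.

The exponentiated Nadarajah--Haghighi law ${\rm ENH}(\alpha,\lambda,\beta)$ of
\cite{nh,lem} has distribution function
\[
\bigl[1-\exp\{1-(1+\lambda x)^\alpha\}\bigr]^\beta,\qquad x>0,
\]
where $\alpha,\lambda,\beta>0$. Bashkar, Torabi and Asadi \cite{bta} showed that
weak supermajorization of the $\alpha$'s, or of the $\lambda$'s when $\alpha\le1$,
orders parallel systems stochastically. They proved a similar result for the
$\beta$'s in series systems with an Archimedean survival copula, and they proposed
componentwise conditions as a way to cover a wider range of parameters. Their
likelihood ratio, dispersive and convex transform results concern systems within
which only $\beta$ varies.

This raises the question of how wide these ranges are. Do the known sufficient
conditions account for most ordered pairs of systems? When $\alpha$ or $\lambda$
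varies, is failure of the stronger orders under majorization the exception or the
rule? We answer both questions for large $n$ by drawing the varying parameter
independently from a positive Lipschitz density on $[a,b]\subset(0,\infty)$. For
parallel systems with independent components we obtain the following probabilities.

\begin{center}
\begin{tabular}{ll}
\hline
Relation & Probability\\
\hline
usual stochastic order, reversed hazard rate order & $n^{-3/16+o(1)}$\\
weak supermajorization, $p$-larger order & $n^{-1/4+o(1)}$\\
hazard rate order, likelihood ratio order & $n^{-\theta_1+o(1)}$\\
star order, convex transform order & at most $n^{-\theta_1+o(1)}$\\
componentwise order of the sorted parameters & $1/(n+1)$\\
dispersive order (random scales, $\alpha<2$) & $n^{-\theta_{1/\alpha}+o(1)}$\\
dispersive order (random scales, $\alpha\ge2$) & $o(n^{-C})$ for every $C$\\
\hline
\end{tabular}
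\end{center}

The $\theta_\nu$ are persistence exponents of explicit Gaussian processes, and
$0.324<\theta_1\le9/16$. No exponent depends on the sampling density, and only the
dispersive one depends on a fixed ENH parameter.

The probability that two random objects are comparable has been studied for
probability vectors, by Fried \cite{fr} for the hazard rate order and in
\cite{cun,jkm} for majorization. Jain, Kwan and Michelen \cite{jkm} bound the
majorization probability through integrated random walks, and the same link lies
behind our exponent $1/4$. We know of no earlier result of this kind for system
lifetimes. Our reduction to Gaussian persistence by strong approximation follows
the idea of Dembo, Poonen, Shao and Zeitouni \cite{dpsz} for random polynomials.
The facts about Gaussian exponents are quoted from \cite{ps,ftz,dm,ffm,sin}. What
we add is the identification of the process attached to each order, and matching
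lower bounds that do not require the order to be monotone in the parameters.

Section 2 collects definitions and quoted results. Section 3 develops the method,
and then treats independent parallel systems and dependent series systems.

\section{Basic definitions and prerequisites}

The words increasing and decreasing are used in the weak sense. Let $X,Y$ have
distribution functions $F,G$, survival functions $\bar F,\bar G$, and densities
$f,g$ that are positive exactly on $(0,\infty)$.

\begin{definition}
We write
\begin{itemize}
\item[(i)] $X\le_{\rm st}Y$ (usual stochastic order) if $\bar F\le\bar G$;
\item[(ii)] $X\le_{\rm rh}Y$, $X\le_{\rm hr}Y$, $X\le_{\rm lr}Y$ (reversed hazard
rate, hazard rate, likelihood ratio order) if $G/F$, $\bar G/\bar F$, $g/f$,
respectively, is increasing;
\item[(iii)] $X\le_{\rm disp}Y$, $X\le_*Y$ (dispersive, star order) if
$G^{-1}-F^{-1}$, $G^{-1}/F^{-1}$, respectively, is increasing;
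\item[(iv)] $X\le_{\rm c}Y$ (convex transform order) if $G^{-1}\circ F$ is convex.
\end{itemize}
\end{definition}

The order lr implies hr and rh. Each of hr, rh and disp implies st, and the convex
transform order implies the star order \cite{ss}.

\begin{definition}
Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted entries of $\boldsymbol x$. We say
that $\boldsymbol x$ weakly supermajorizes $\boldsymbol y$, written
$\boldsymbol x\wm\boldsymbol y$, if $\sum_{i\le j}x_{(i)}\le\sum_{i\le j}y_{(i)}$
for all $j$. The same relation between the logarithms of the entries is the
$p$-larger order.
\end{definition}

Let $W$ be a standard Brownian motion. To a profile $f$ we attach the stationary
Gaussian process
\begin{equation}\label{proc}
\tau\longmapsto s^{-3/2}\int_0^\infty f(v/s)W(v)\,dv,\qquad s=e^\tau .
\end{equation}
We call it $\xi$ if $f(y)=e^{-y}$, $\eta_\nu$ if $f(y)=(\nu+1-y)e^{-y}$, and
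$\zeta$ if $f$ is the indicator of $[0,1]$. Differentiation gives
\begin{equation}\label{eta}
\eta_\nu=(\nu-\tfrac12)\xi-\xi'.
\end{equation}
Since $\xi(\tau)=s^{-1/2}\int_0^\infty e^{-v/s}dW(v)$, the covariance of $\xi$ is
$\frac12{\rm sech}(\tau/2)$. By \eqref{eta}, $\eta_0$ and $\eta_1$ both have
covariance $\frac14{\rm sech}^3(\tau/2)$. Up to constants, the spectral densities
of $\xi,\eta_\nu,\zeta$ are
\[
{\rm sech}(\pi x),\qquad \{(\nu-\tfrac12)^2+x^2\}\,{\rm sech}(\pi x),\qquad
(\tfrac14+x^2)^{-1}(\tfrac94+x^2)^{-1}.
\]

\begin{lemma}\label{pers}
Let $\eta$ be $\xi$, $\zeta$, or $\eta_\nu$ with $\nu\ne1/2$.
\begin{itemize}
\item[(i)] The limit
$\theta(\eta,h)=-\lim_{T\to\infty}T^{-1}\log\PP(\eta\ge h\text{ on }[0,T])$
exists, is finite, and is continuous in $h\in\mathbb R$. Put
$\theta(\eta)=\theta(\eta,0)$ and $\theta_\nu=\theta(\eta_\nu)$.
\item[(ii)] $\theta(\xi)=3/16$.
\item[(iii)] $3\sqrt3/16\le\theta_0=\theta_1\le9/16$.
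\item[(iv)] $\theta(\zeta)=1/4$.
\end{itemize}
\end{lemma}

All four statements are known. Part (i) is due to Feldheim, Feldheim and Mukherjee
\cite{ffm}. It holds for every centered stationary Gaussian process whose spectral
density is continuous, is positive at $0$ and has a finite second moment. For (ii),
see Poplavskyi and Schehr \cite{ps} and FitzGerald, Tribe and Zaboronski
\cite[Section 3.1]{ftz}. The latter prove that the power series with independent
standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with
probability asymptotic to $C\epsilon^{3/8}$. Evaluated at $\tanh(\tau/2)$, that
series has the correlation of $\xi$. Part (iii) follows from (ii) and
\cite[Lemma 1.1 and Remark 1.2]{dm}. There $\theta_1$ is called $b_2$, and it is
identified as the persistence exponent of the heat equation in dimension six.

Finally, Sinai \cite{sin} proved that
$\PP(\int_0^sW\ge-1\text{ for all }s\le e^T)$ is of order $e^{-T/4}$. By Slepian's
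inequality this probability is at least $c\,\PP(\zeta\ge0\text{ on }[0,T])$. For
each $h>0$ the event implies $\zeta\ge-h$ on $[C_h,T]$. Together with (i), this
gives (iv).

\begin{lemma}[\cite{kmt}]\label{kmt}
A random walk $Z_i$ whose steps are centered, have variance $2$ and have a finite
moment generating function near $0$ can be coupled with $W$ so that
\[
\PP\Bigl(\max_{i\le n}|Z_i-\sqrt2\,W(i)|>C\log n+x\Bigr)\le Ce^{-cx},\qquad x>0.
\]
The constants $c,C>0$ depend only on the step distribution.
\end{lemma}

\section{Main results}

The following sampling assumption is in force throughout.

\medskip\noindent
{\bf (S)} The entries of $\bg=(\gamma_1,\dots,\gamma_n)$ and
$\bg^*=(\gamma_1^*,\dots,\gamma_n^*)$ are independent. They have a common density,
not depending on $n$, which is supported on $[a,b]\subset(0,\infty)$ and is
positive and Lipschitz there.
\medskip

Lifetimes are always compared for given values of $\bg,\bg^*$, and $\PP$ refers to
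the draw of these values. Put $L=\log(b/a)$, $u_i=\log(\gamma_{(i)}/a)$ and
$u_i^*=\log(\gamma^*_{(i)}/a)$. Let $q$ be the quantile function of
$\log(\gamma_1/a)$. Then $q'$ is positive and Lipschitz on $[0,1]$. Put
$N=n/q'(0)$.

In each of our models the two lifetime laws are determined by sums
\[
S(t)=\sum_{i=1}^nK(t+u_i),\qquad S^*(t)=\sum_{i=1}^nK(t+u^*_i),\qquad
t\in\mathbb R,
\]
where $K(t)=\int_t^\infty e^{-V}$ and $V$ is smooth. We first prove four lemmas
about such sums, using the following conditions.
\begin{itemize}
\item[(K1)] $V'$ is bounded on $(-\infty,0]$ and tends to $\infty$ at $\infty$. For
large $t$, $|V''|\le(V')^{3/2}$ and $\inf_{u\ge0}V'(t+u)\ge cV'(t)$.
\item[(K2)] $V'>0$, and $V''/V'$ is bounded on $(-\infty,0]$. For large $t$,
$V''\ge cV'$, $|V'''|\le V''\sqrt{V'}$ and $V'(t+L)\le V'(t)^C$.
\item[(K3)] $V'/V''=\nu+O((V')^{-c})$ as $t\to\infty$, for a constant $\nu>0$.
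\end{itemize}
Here and below, $c,C$ are positive constants that may change from line to line, and
$n$ is large. We write $\Ot(x)$ for $O(x\log^Cn)$. A probability is
\emph{negligible} if it is $o(n^{-C})$ for every $C$. Set
\[
M=(\log n)^{1/4},\qquad m=\exp\{(\log\log n)^2\},\qquad \varepsilon=1/\log m .
\]
Thus $m=n^{o(1)}$, while $m$ exceeds every fixed power of $\log n$.

\medskip\noindent\emph{The coupling.}
Represent $u_i=q(\Gamma_i/\Gamma_{n+1})$ and $u_i^*=q(\Gamma^*_i/\Gamma^*_{n+1})$,
where $\Gamma,\Gamma^*$ are independent walks with standard exponential steps. Let
$n_1=\lceil m^2\rceil$ and $n_2=\lfloor n/m^3\rfloor$. Use Lemma \ref{kmt} to couple
the increments of $\Gamma^*-\Gamma$ with those of $W$, independently on $[1,n_1]$,
$[n_1,n_2]$ and $[n_2,n+1]$. The first steps $\Gamma_1,\Gamma_1^*$ are taken
independent of everything else.

Let $\Omega$ be the event that, for $1\le i\le n+1$ and $v\in[i-1,i]$,
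\[
|\Gamma_i-i|+|\Gamma^*_i-i|\le\sqrt i\log^2n,\qquad
|\Gamma^*_i-\Gamma_i-\sqrt2\,W(v)|\le\log^2n,
\]
that $|W(v)|\le v$ for $v\ge n$, and that $|\xi|\le(\log n)^{3/4}$ on $[0,\log n]$.
By Bernstein's inequality, Lemma \ref{kmt} and Gaussian tail bounds for suprema on
unit intervals, $\PP(\Omega^c)$ is negligible.

Let $\G$ be the event that
\begin{align*}
|\Gamma_i-i|&\le\sqrt{Mi}&&(i\le n_1),\\
|\Gamma_i-\Gamma_{n_2}-(i-n_2)|&\le\sqrt{Mi}&&(n_2\le i\le n+1),
\end{align*}
and that the same holds for $\Gamma^*$. Doob's exponential inequality on
$O(\log m)$ dyadic blocks gives $\PP(\G^c)\le e^{-c\sqrt M}$.

On $\Omega$ we have $\Gamma_{n+1}=n(1+\Ot(n^{-1/2}))$, and likewise for $\Gamma^*$.
Since $q'$ is Lipschitz, it follows on $\Omega$ that, for $v\in[i-1,i]$,
\begin{equation}\label{crude}
\begin{gathered}
Nu_i,\ Nu_i^*=i+\Ot(\sqrt i)+O(i^2/n),\\
N(u_i^*-u_i)=\sqrt2\,W(v)+\Ot(1+i/\sqrt n)=\Ot(\sqrt i).
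\end{gathered}
\end{equation}
On $\Omega\cap\G$ we have in addition
\begin{equation}\label{fine}
\begin{aligned}
Nu_i,\ Nu_i^*&=i+O(\sqrt{Mi})&&(i\le m^2),\\
N(u_i^*-u_i)&=O(\sqrt{Mi})&&(i\le m^2\text{ or }i\ge n/m^2).
\end{aligned}
\end{equation}

\medskip\noindent\emph{The shift.}
For the lower bounds we move the starred sample slightly to the right, by enough to
beat the fluctuations in \eqref{fine}. For a constant $\ell\in(0,L/4)$, to be
chosen later, put $\bar u=\min(u,\ell)+M^4/n$ and
\[
\delta_0(u)=M\sqrt{\bar u/n}\,\{(n\bar u)^{-\varepsilon}+\bar u^{\varepsilon}\},
\qquad \delta(u)=\delta_0(u)\min\{1,(L-u)/\ell\}.
\]
The function $\delta_0$ is a positive combination of $\bar u^{1/2\pm\varepsilon}$,
so
\begin{equation}\label{d1}
0\le u\delta_0'(u)\le(\tfrac12+\varepsilon)\delta_0(u),\qquad
\Bigl|\frac{\delta_0(u)}{\delta_0(u')}-1\Bigr|\le\frac{|u-u'|}{u'+M^4/n}.
\end{equation}
Using $\delta_0'\le\delta_0/\bar u$ and $m^\varepsilon=e$, we also get
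\begin{gather}
|\delta'|\le C/M,\qquad N\delta(0)\asymp M^3,\qquad
n\int_0^L(\delta^2+\delta'^2)\le C_\ell M^2/\varepsilon\le M^3,\label{d2}\\
N\delta_0(v/N)\ge c_\ell M\sqrt v\qquad
\text{for }v\in[0,m^2]\cup[n/m^2,n].\label{d3}
\end{gather}
On $\Omega$ we have $N\delta(u_i^*)=\Ot(\sqrt i)$. On $\Omega\cap\G$,
\eqref{crude}--\eqref{d1} give, uniformly in $i$,
\begin{equation}\label{d4}
\delta(u_i^*)=\delta_0(i/N)\{1+o(1)+O(i/n)\}.
\end{equation}
The cutoff near $L$ affects only indices $i\ge cn$, so the $O$-constant in
\eqref{d4} does not depend on $\ell$.

We put $\tilde u_i=u_i^*+\delta(u_i^*)$ in the \emph{shifted case} and
$\tilde u_i=u_i^*$ in the \emph{unshifted case}. In both cases
$d_i=\tilde u_i-u_i$. For $h>0$, let $\Pi(\eta,h)$ be the event that $\eta\ge h$ on
$[0,\log n]$. The first lemma shows that neither $\G$ nor the shift changes an
exponent.

\begin{lemma}\label{transfer}
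Let $\eta$ be as in Lemma \ref{pers}, fix $\ell$, and let $E_n$ be a Borel set of
pairs of sorted vectors. Suppose that, for every $h>0$ and all large $n$, the
shifted pair $(\boldsymbol u,\tilde{\boldsymbol u})$ lies in $E_n$ on
$\Omega\cap\G\cap\Pi(\eta,h)$. Then
$\PP((\boldsymbol u,\boldsymbol u^*)\in E_n)\ge n^{-\theta(\eta)-o(1)}$.
\end{lemma}

\begin{proof}
The event $\G'=\{\PP(\G\mid W)\ge1/2\}$ depends only on the increments of $W$ in
$[1,n_1]$ and $[n_2,n+1]$. It fails with probability at most $2e^{-c\sqrt M}$. Let
$j_n=\lceil M^{-1/4}\log n\rceil$ and consider the Brownian motions
\[
W_j(v)=m^{-2j}W(m^{4j}v),\qquad 0\le j<j_n .
\]
Since $m^{4j_n}=n^{o(1)}$, the intervals $m^{4j}[1,n_1]$ and $m^{4j}[n_2,n+1]$ are
all disjoint. The events $\G'$ for the different $W_j$ are therefore independent.
They all fail with probability at most $n^{-cM^{1/4}}$, which is negligible.

The process \eqref{proc} built from $W_j$ is $\eta(\cdot+4j\log m)$. So if
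$\eta\ge h$ on $[0,\log n+4j_n\log m]$, then $\Pi(\eta,h)$ holds for every $W_j$.
Outside a negligible event, some $W_j$ then satisfies both $\Pi(\eta,h)$ and $\G'$.
A union bound gives $j_n\PP(\Pi(\eta,h)\cap\G')\ge n^{-\theta(\eta,h)-o(1)}$. Since
$\PP(\Pi(\eta,h)\cap\G)\ge\frac12\PP(\Pi(\eta,h)\cap\G')$ and $\PP(\Omega^c)$ is
negligible,
\[
\PP((\boldsymbol u,\tilde{\boldsymbol u})\in E_n)\ge n^{-\theta(\eta,h)-o(1)}.
\]

It remains to remove the shift. The map $u\mapsto u+\delta(u)$ is an increasing
bijection from $[0,L]$ to $[\delta(0),L]$. Let $r$ be the density of one shifted
observation relative to the law of one unshifted observation. Then $r=0$ on
$[0,\delta(0))$, and $r(u+\delta(u))=1+O(\delta(u)+|\delta'(u)|)$. Hence $r\le2$,
$\mathbb Er=1$, and $\mathbb E(r-1)^2=O(M^3/n)$ by \eqref{d2}. For fixed $k\ge2$
this gives $\mathbb Er^k\le1+C_kM^3/n$. By H\"older's inequality,
\[
\PP((\boldsymbol u,\tilde{\boldsymbol u})\in E_n)\le
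e^{C_kM^3}\,\PP((\boldsymbol u,\boldsymbol u^*)\in E_n)^{1-1/k}.
\]
As $M^3=o(\log n)$, the lemma follows on letting $n\to\infty$, then $k\to\infty$
and $h\downarrow0$.
\end{proof}

\noindent\emph{The interpolation.}
For $0\le\omega\le1$, put $z_i=\tilde u_i-\omega d_i$, so that
$z_1\le\dots\le z_n$. Let $S_\omega(t)=\sum_iK(t+z_i)$ and $R_\omega=-S_\omega'$.
Write $V_i,V_i',V_i''$ for the values of $V,V',V''$ at $t+z_i$. Put
$w_i=e^{V_1-V_i}$, and let $\av x=\sum w_ix_i/\sum w_i$. Define
\begin{align*}
\Phi_{\rm st}&=\av d,&
\Phi_{\rm lr}&=R_\omega\av{V'd}+\av{\{V''-V'(V'-\av{V'})\}d},\\
\Phi_{\rm rh}&=\av{V'd},&
\Phi_{\rm disp}&=\av{(1-V'+\av{V'})d}.
\end{align*}
Direct differentiation gives
\begin{equation}\label{ident}
\begin{aligned}
\partial_\omega S_\omega&=R_\omega\Phi_{\rm st},&
\partial_\omega\partial_t\log(R_\omega e^{-S_\omega})&=\Phi_{\rm lr},\\
\partial_\omega R_\omega&=R_\omega\Phi_{\rm rh},&
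\partial_t(e^t\Phi_{\rm st})&=e^t\Phi_{\rm disp}.
\end{aligned}
\end{equation}
When $t+z_1$ is large, put
\[
\rho=V_1',\qquad s=N/\rho,\qquad y_i=\rho(z_i-z_1).
\]
Roughly, $s$ is the number of components that matter at time $t$. We treat the
following four cases together.

\begin{center}
\begin{tabular}{llll}
\hline
Case & Assumptions & Coefficient $k_i$ & Process $\eta$\\
\hline
st & (K1) & $w_i$ & $\xi$\\
rh & (K1), (K2) & $w_iV_i'/\rho$ & $\xi$\\
lr & (K1), (K2) & $w_i\{V_i''-V_i'(V_i'-\av{V'})\}/V_1''$ & $\eta_1$\\
disp & (K1)--(K3) & $w_i\rho(1-V_i'+\av{V'})/V_1''$ & $\eta_\nu$\\
\hline
\end{tabular}
\end{center}

In each case $f$ denotes the profile of $\eta$. In case lr we set $\nu=1$.

\begin{lemma}\label{weights}
Suppose that $t+z_1$ exceeds a sufficiently large constant. The following estimates
hold in the shifted and unshifted cases, uniformly in $t$ and $\omega$, with
$O$-constants independent of $\ell$.
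\begin{itemize}
\item[(i)] In cases {\rm st} and {\rm rh}, $k_i=e^{-y_i}+O(\rho^{-c}e^{-cy_i})$. In
cases {\rm lr} and {\rm disp},
\[
k_i=(\nu+\bar Y-y_i)e^{-y_i}+O(\rho^{-c}(1+\bar Y)e^{-cy_i}),
\]
where
\[
0\le\bar Y=\frac{\sum_i\{y_ie^{-y_i}+O(\rho^{-c}e^{-cy_i})\}}
{\sum_i\{e^{-y_i}+O(\rho^{-c}e^{-cy_i})\}}.
\]
\item[(ii)] On $\Omega\cap\G$, if $s\ge M^2$, then
$k_i=f(i/s)+\{O(\rho^{-c})+o(1)\}e^{-ci/s}$.
\item[(iii)] On $\Omega$, if $s\ge m$ and $\rho\ge m$, then
\[
\frac Ns\sum_ik_i(u_i^*-u_i)=\sqrt{2s}\,\{\eta(\log s)+O(m^{-c})\}.
\]
Moreover $\sum w_i=s(1+O(m^{-c}))$, $R_\omega/S_\omega=\rho(1+O(m^{-c}))$ and
$R_\omega+S_\omega\le e^{-c\sqrt m}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (K1), $(V')^{-1/2}$ is $\frac12$-Lipschitz for large arguments. If
$y_i\le\rho^{1/8}$, it follows that $V'=\rho(1+O(\rho^{-3/8}))$ on $[t+z_1,t+z_i]$,
so that $w_i=e^{-y_i}(1+O(\rho^{-1/4}))$. Under (K2) we also have
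$V''=V_1''(1+O(\rho^{-3/8}))$ on this interval. Therefore
\[
Y_i:=\rho(V_i'-\rho)/V_1''=y_i(1+O(\rho^{-3/8})).
\]
If $y_i>\rho^{1/8}$, then $w_i\le e^{-cy_i}$ by (K1). Under (K2), the numbers
$V_i'/\rho$, $V_i''/V_1''$ and $Y_i$ lie in $[0,\rho^C]$. Such terms are absorbed
in the stated errors. Put $\bar Y=\av Y$. The coefficients in cases lr and disp
are, respectively,
\[
w_i\{V_i''/V_1''-(V_i'/\rho)(Y_i-\bar Y)\}\quad\text{and}\quad
w_i\{\rho/V_1''-Y_i+\bar Y\},
\]
and (i) follows.

(ii) By \eqref{crude}, \eqref{fine} and the bounds on $\delta$,
\[
sy_i=N(z_i-z_1)=
\begin{cases}
i+\Ot(\sqrt i)+O(i^2/n)&\text{on }\Omega,\\
i+O(\sqrt{Mi}+i/M)&\text{on }\Omega\cap\G,\text{ for }i\le m^2.
\end{cases}
\]
Since $q'\ge c$ and $1+\delta'\ge1/2$, we also have
\begin{equation}\label{ylow}
sy_i\ge ci\quad\text{for $i\ge m$ on $\Omega$, and for $i\ge M^2$ on
$\Omega\cap\G$.}
\end{equation}
Under the hypotheses of (ii) or (iii), therefore, $y_i\ge c(i/s-1)$ for all $i$.
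Replacing $y_i$ by $i/s$ in $e^{-y_i}$ or $y_ie^{-y_i}$ then costs at most
$C|y_i-i/s|e^{-ci/s}$. Comparing sums with integrals gives
$\bar Y=1+O(\rho^{-c})+o(1)$, and (ii) follows.

(iii) When $s,\rho\ge m$, the same computation uses only $\Omega$ and gives
$k_i=f(i/s)+O(m^{-c}e^{-ci/s})$. This yields the estimate of $\sum w_i$. By
\eqref{crude},
\[
\frac Ns\sum_ik_i(u_i^*-u_i)=\frac{\sqrt2}s\int_0^nf(v/s)W(v)\,dv
+\Ot(m^{-c}\sqrt s+1+s/\sqrt n).
\]
The last term is $O(m^{-c}\sqrt s)$. Extending the integral to $\infty$ costs
$O(e^{-cm})$.

Next, the estimates for $V'$ in (i) give $Ke^V=(1+O((V')^{-c}))/V'$. Thus
$\rho w_iK(t+z_i)e^{V_i}=e^{-y_i}+O(\rho^{-c}e^{-cy_i})$, and summing gives the
estimate of $R_\omega/S_\omega$. Finally, $V'\ge4\rho/9$ on the interval of length
$\rho^{-1/2}$ ending at $t+z_1$. Hence $V_1\ge c\sqrt\rho$ and
$R_\omega\le ne^{-V_1}\le e^{-c\sqrt m}$.
\end{proof}

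The next lemma supplies the lower bounds.

\begin{lemma}\label{suff}
Consider one of the four cases, and assume $\nu>1/2$ in case {\rm disp}. There is
an $\ell$ with the following property. For every $h>0$ and all large $n$, in the
shifted case and on $\Omega\cap\G\cap\Pi(\eta,h)$, the corresponding function
$\Phi$ is positive for all $t\in\mathbb R$ and $\omega\in[0,1]$.
\end{lemma}

\begin{proof}
In Steps 1--4 we assume $t+z_1\ge t_0$, where the constant $t_0$ is fixed in
Step 1. Except in case lr, $\Phi$ is then a positive multiple of $\sum k_id_i$. In
case lr it is a positive multiple of
\begin{equation}\label{lrsum}
\sum_ik_id_i+\frac{R_\omega\rho}{V_1''}\sum_ik_i^{\rm rh}d_i,
\end{equation}
where $k_i^{\rm rh}$ are the coefficients of case rh. Steps 3 and 4 do not use
$\Pi(\eta,h)$, so they apply to both sums in \eqref{lrsum}.

\emph{Step 1: the contribution of the shift when $s\ge M^2$.}
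Let $D(y)=\delta_0(y/\rho)$. By \eqref{d1}, $D$ is increasing and
$D(y)\le(1+y)D(1)$. Lemma \ref{weights}(ii) and \eqref{d4} give
\[
\frac1s\sum_ik_i\delta(u_i^*)=\int_0^\infty fD\,dy+\{O(\rho^{-c})+o(1)\}D(1).
\]
We have $\int_0^\infty e^{-y}D\,dy\ge D(1)/e$. Integration by parts and \eqref{d1}
give
\[
\int_0^\infty(\nu+1-y)e^{-y}D\,dy=\int_0^\infty e^{-y}(\nu D-yD')\,dy
\ge(\nu-\tfrac12-\varepsilon)\frac{D(1)}e .
\]
Since $\nu>1/2$, we can fix $t_0$, independently of $\ell$, so that for large $n$
\begin{equation}\label{drift}
\frac Ns\sum_ik_i\delta(u_i^*)\ge cN\delta_0(s/N).
\end{equation}

\emph{Step 2: $s\ge m$ and $\rho\ge m$.}
By \eqref{drift}, Lemma \ref{weights}(iii) and $\Pi(\eta,h)$, we have
$(N/s)\sum k_id_i\ge h\sqrt s$. After multiplication by $N/s$, the second term of
\eqref{lrsum} is $\Ot(e^{-c\sqrt m}\sqrt s)$. So $\Phi>0$.

\emph{Step 3: $s\ge M^2$, and either $s\le m$ or $\rho\le m$.}
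We have $|k_i|\le Ce^{-ci/s}$. By \eqref{fine},
\[
\frac Ns\sum_i|k_i|\,|u_i^*-u_i|=O(\sqrt{Ms}),
\]
because the indices $m^2<i<n/m^2$ contribute only $o(\sqrt s)$ by \eqref{crude}. By
\eqref{d3}, the right side of \eqref{drift} is at least $c_\ell M\sqrt s$. Hence
$\sum k_id_i>0$.

\emph{Step 4: $s\le M^2$.}
For $i\le M^3$, \eqref{fine}--\eqref{d2} give $d_i=\delta(0)(1+O(1/M))$. For
$i>M^3$ we have $d_i/\delta(0)=\Ot(\sqrt i)$, and $y_i\ge ci/M^2$ by \eqref{ylow}.
These indices contribute $O(e^{-cM})$ to each sum below.

Put $Z=\sum e^{-y_i}\ge1$ and $\bar y=Z^{-1}\sum y_ie^{-y_i}$. Separating the terms
with $y_i\le6\log M$ from the others shows that $\bar y=O(\log M)$. Since
$\rho\ge N/M^2$, the errors in Lemma \ref{weights}(i) sum to $O(n^{-c})$. Thus
$\sum k_id_i/\delta(0)=Z(1+o(1))$ in cases st and rh. In the other two cases,
\[
\frac{\sum_ik_id_i}{\delta(0)}
=\sum_i(\nu+\bar y-y_i)e^{-y_i}+O\Bigl(\frac{Z\log M}M\Bigr)+o(1)
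=Z(\nu+o(1))>0 .
\]

\emph{Step 5: $t+z_1\le t_0$.}
The function $V'$ is bounded on $(-\infty,t_0+L]$, so the $w_i$ lie between two
positive constants. All but $C\ell n+o(n)$ of the $u_i^*$ lie in $[\ell,L-\ell]$,
where $\delta$ takes its maximum value $\delta_0(\ell)$. Also
$\max_i|u_i^*-u_i|=O(\sqrt{M/n})=o(\delta_0(\ell))$. Hence
\[
\av{|d/\delta_0(\ell)-1|}\le C\ell+o(1),
\]
with $C$ independent of $\ell$. For small $\ell$ this gives $\Phi_{\rm st}>0$. It
also gives $\Phi_{\rm disp}>0$, since $1-V'+\av{V'}$ is bounded and has average
$1$.

Under (K2) we have $V_i'\asymp V_1'>0$, $|V_i''|\le CV_1'$ and $R_\omega\ge cn$ in
this range. For small $\ell$ it follows that
$\Phi_{\rm rh}\ge cV_1'\delta_0(\ell)$ and
$\Phi_{\rm lr}\ge(cn-C)V_1'\delta_0(\ell)>0$.
\end{proof}

For the upper bounds, let $I=[(\log n)^{7/8},\ \log n-(\log n)^{7/8}]$, and let
$I^+$ be the set of points within distance $1$ of $I$. By Lemma \ref{pers}(i), for
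any deterministic $o(1)$ term,
\begin{equation}\label{upper}
\PP(\eta\ge-o(1)\text{ on }I)+\PP(\Omega^c)\le n^{-\theta(\eta)+o(1)} .
\end{equation}

\begin{lemma}\label{nec}
Assume {\rm (K1)}. On $\Omega$ the following statements hold, with uniform
deterministic error bounds.
\begin{itemize}
\item[(i)] Every $\tau\in I^+$ equals $\log(N/V'(t))$ for some $t$. For any such
$t$, and for $t^*$ defined by $S^*(t^*)=S(t)$,
\begin{align*}
\log\{S(t)/S^*(t)\}&=\sqrt2\,e^{-\tau/2}\{\xi(\tau)+O(m^{-c})\},\\
t-t^*&=\sqrt2\,N^{-1}e^{\tau/2}\{\xi(\tau)+O(m^{-c})\}.
\end{align*}
\item[(ii)] Let $\nu$ be a real constant. Suppose that a function of the form
$e^{B(\tau)}\{\xi(\tau)+O(m^{-c})\}$ is decreasing on $I^+$, where
$B'=\frac12-\nu+O((\log n)^{-7/8})$. Then $\eta_\nu\ge-o(1)$ on $I$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\Omega$, differentiating \eqref{proc} shows that $\xi,\xi',\xi''$ are $\Ot(1)$
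within distance $2$ of $I$.

(i) The point $t$ exists, and is large, by (K1) and continuity. Use the unshifted
case. Since $z_1=\Ot(1/n)$ and $(V')^{-1/2}$ is Lipschitz,
\[
V'(t'+z_1)=V'(t)(1+O(m^{-c}))\qquad\text{whenever }|t'-t|\le1/V'(t).
\]
By \eqref{ident},
$\log(S/S^*)=\int_0^1(R_\omega/S_\omega)\av d\,d\omega$, so Lemma
\ref{weights}(iii) gives the first formula. In particular $\log(S/S^*)=o(1)$. The
same lemma gives $-(\log S^*)'(t')=V'(t)(1+O(m^{-c}))$ for the above $t'$. Hence
$t^*$ lies in that range, and the mean value theorem gives the second formula.

(ii) Let the error term be at most $\sigma^2$ in absolute value, where
$\sigma=m^{-c'}$ for some $c'>0$. Compare the values of the function at $\tau$ and
$\tau+\sigma$, and divide by $\sigma e^{B(\tau)}$. Taylor's formula gives
\[
\xi'(\tau)+(\tfrac12-\nu)\xi(\tau)\le\Ot(\sigma)+O((\log n)^{-7/8}|\xi(\tau)|).
\]
The right side is $o(1)$ because $|\xi|\le(\log n)^{3/4}$. Now use \eqref{eta}.
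\end{proof}

\begin{corollary}\label{general}
Under {\rm (S)} and {\rm (K1)},
$\PP(S\ge S^*\text{ on }\mathbb R)=n^{-3/16+o(1)}$.
\end{corollary}

\begin{proof}
On $\Omega$, the event forces $\xi\ge-o(1)$ on $I$ by Lemma \ref{nec}(i), so
\eqref{upper} gives the upper bound. By \eqref{ident}, positivity of
$\Phi_{\rm st}$ implies $S_1\ge S_0$. Lemmas \ref{suff} and \ref{transfer}
therefore give the lower bound.
\end{proof}

\subsection{Independent samples}

We begin by measuring the classical sufficient conditions. In the next theorem,
$J(x)=x$ gives weak supermajorization and $J=\log$ gives the $p$-larger order.

\begin{theorem}\label{maj}
Assume {\rm (S)}. Let $J\in C^2[a,b]$ have $J'>0$, and apply it to vectors
entrywise. Then
\[
\PP\bigl(J(\bg)\wm J(\bg^*)\bigr)=n^{-1/4+o(1)},\qquad
\PP(\gamma_{(i)}\le\gamma^*_{(i)}\text{ for all }i)=\frac1{n+1}.
\]
\end{theorem}

\begin{proof}
The second formula is the classical ballot count, since all $\binom{2n}n$
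interleavings of the two samples are equally likely.

For the first, write $J(ae^{\tilde u_i})-J(ae^{u_i})=aJ'(a)c_id_i$. The $c_i$ lie
between positive constants, and $c_i=1+\Ot(i/n)$ on $\Omega$. The relation in
question says that $\sum_{i\le j}c_id_i\ge0$ for all $j$. By \eqref{crude}, on
$\Omega$,
\begin{equation}\label{partial}
N\sum_{i\le j}c_i(u_i^*-u_i)=\sqrt2\,j^{3/2}\{\zeta(\log j)+o(1)\},\qquad
m\le j\le N/m .
\end{equation}
Also $\zeta'=\Ot(1)$ on $[0,\log n]$. In the unshifted case the relation therefore
forces $\zeta\ge-o(1)$ on $I$, and \eqref{upper} gives the upper bound.

Now take the shifted case, on $\Omega\cap\G\cap\Pi(\zeta,h)$. Since $\delta\ge0$,
\eqref{partial} shows that the partial sums are positive for $m\le j\le N/m$. For
the other $j$, \eqref{crude} and \eqref{fine} give
$N\sum_{i\le j}|u_i^*-u_i|=O(\sqrt M\,j^{3/2})$. Applying \eqref{d3} and \eqref{d4}
to the indices $i\le\lceil cj\rceil$, with $c$ small, gives
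$N\sum_{i\le j}\delta(u_i^*)\ge c_\ell Mj^{3/2}$. So all partial sums are positive,
and Lemma \ref{transfer} gives the lower bound.
\end{proof}

Let $X_1,\dots,X_n$ be independent given $\bg$. We consider two models:
\begin{itemize}
\item the \emph{shape model}, $X_i\sim{\rm ENH}(\gamma_i,\lambda,\beta)$, with
$\lambda,\beta>0$ fixed;
\item the \emph{scale model}, $X_i\sim{\rm ENH}(\alpha,\gamma_i,\beta)$, with
$\alpha,\beta>0$ fixed.
\end{itemize}
The $X_i^*$ are defined in the same way from $\bg^*$. In both models $X_{n:n}$ has
distribution function $e^{-S(t)}$ at $x=x(t)$, where $K=-\beta\log(1-e^{-H})$ and
\begin{align*}
x(t)&=\{\exp(e^t/a)-1\}/\lambda,&H(t)&=\exp(e^t)-1&&\text{(shape model)},\\
x(t)&=e^t/a,&H(t)&=(1+e^t)^\alpha-1&&\text{(scale model)}.
\end{align*}

\begin{lemma}\label{enh}
Both models satisfy {\rm (K1)} and {\rm (K2)}. The scale model satisfies
{\rm (K3)} with $\nu=1/\alpha$.
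\end{lemma}

\begin{proof}
We have $e^{-V}=\beta H'/(e^H-1)$. Let
\[
Q(H)=\frac{(1+H)\log(1+H)}{e^H-1}.
\]
Then $e^{-V}=\beta Q(H)$ in the shape model. In the scale model,
$e^{-V}=\beta Q(H)(1-e^{-z})/z$ with $z=\log(1+e^t)$. The numerator and denominator
of $Q$ vanish at $0$, and the ratio of their derivatives, $\{1+\log(1+H)\}e^{-H}$,
is strictly decreasing. Hence $Q'<0$ on $(0,\infty)$. Since $(1-e^{-z})/z$ also
decreases, $V'>0$.

Near $y=0$, $e^{-V}$ is a nonconstant analytic function of $y=e^t$, with value
$\beta$ at $0$. Thus $V'\to0$, and $V''/V'$ tends to a positive integer, as
$t\to-\infty$.

For $t\to\infty$, use $V=H-\log H'+\log(1-e^{-H})-\log\beta$. For $j=1,2,3$ it
gives $V^{(j)}\sim e^{jt}\exp(e^t)$ in the shape model, and
\[
V^{(j)}=\alpha^je^{\alpha t}\{1+O(e^{-t}+e^{-\alpha t})\}
\]
in the scale model. The remaining conditions follow from these formulas.
\end{proof}

We can now determine how often the usual stochastic order holds.

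\begin{theorem}\label{st}
Under {\rm (S)}, in both the shape model and the scale model,
\[
\PP(X_{n:n}\ge_{\rm st}X^*_{n:n})=n^{-3/16+o(1)},\qquad
\PP(X_{n:n}\ge_{\rm rh}X^*_{n:n})=n^{-3/16+o(1)}.
\]
\end{theorem}

\begin{proof}
The first event is $\{S\ge S^*\}$, so Corollary \ref{general} applies. This also
bounds the second probability from above. On the time scale $t$, the reversed
hazard rate of $e^{-S_\omega}$ is $R_\omega$. By \eqref{ident}, positivity of
$\Phi_{\rm rh}$ gives $R_1\ge R_0$. Lemmas \ref{suff} and \ref{transfer} now give
the lower bound.
\end{proof}

The hazard rate and likelihood ratio orders share a second, strictly larger
exponent.

\begin{theorem}\label{lr}
Under {\rm (S)}, in both the shape model and the scale model,
\begin{gather*}
\PP(X_{n:n}\ge_{\rm hr}X^*_{n:n})=n^{-\theta_1+o(1)},\qquad
\PP(X_{n:n}\ge_{\rm lr}X^*_{n:n})=n^{-\theta_1+o(1)},\\
\PP(X_{n:n}\ge_{\rm c}X^*_{n:n})\le\PP(X_{n:n}\ge_*X^*_{n:n})
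\le n^{-\theta_1+o(1)} .
\end{gather*}
\end{theorem}

\begin{proof}
On the time scale $t$, the density of $e^{-S_\omega}$ is $R_\omega e^{-S_\omega}$.
If $\Phi_{\rm lr}>0$ everywhere, then \eqref{ident} shows that
$R_1e^{-S_1}/(R_0e^{-S_0})$ increases. Lemmas \ref{suff} and \ref{transfer} give
the lower bound for lr, and hence for hr.

Suppose that the hazard rate order holds and that $\Omega$ occurs. For large $t$,
the variable $\tau=\log(N/V'(t))$ is a strictly decreasing function of $t$. So
\[
\log\frac{1-e^{-S}}{1-e^{-S^*}}=\log\frac S{S^*}+O(e^{-c\sqrt m})
=\sqrt2\,e^{-\tau/2}\{\xi(\tau)+O(m^{-c})\}
\]
is decreasing in $\tau\in I^+$. Lemma \ref{nec}(ii) gives $\eta_1\ge-o(1)$ on $I$.
Now \eqref{upper} gives the upper bound for hr, and hence for lr.

The star order says that $\log x(t)-\log x(t^*)$ increases in $t$. This difference
equals $t-t^*$ in the scale model. In the shape model, on $\Omega$ and for
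$\tau\in I^+$, it equals $a^{-1}e^t(t-t^*)(1+O(m^{-c}))$, and
\[
dt/d\tau=-V'/V''=O(1/\log V')=O((\log n)^{-7/8}).
\]
Apply Lemma \ref{nec}, with $B=\tau/2$ in the scale model and $B=\tau/2+t$ in the
shape model. It gives $\eta_0\ge-o(1)$ on $I$. Since $\theta_0=\theta_1$,
\eqref{upper} completes the proof.
\end{proof}

The dispersive order behaves differently. It depends on the common shape, and there
is a transition at $\alpha=2$.

\begin{theorem}\label{disp}
Assume {\rm (S)} and consider the scale model.
\begin{itemize}
\item[(i)] If $\alpha<2$, then
$\PP(X_{n:n}\ge_{\rm disp}X^*_{n:n})=n^{-\theta_{1/\alpha}+o(1)}$. Here
$3/16\le\theta_{1/\alpha}<\infty$, and $\theta_{1/\alpha}\to\infty$ as
$\alpha\uparrow2$.
\item[(ii)] If $\alpha\ge2$, this probability is $o(n^{-C})$ for every $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\nu=1/\alpha$. By \eqref{ident}, the solution $t$ of $e^{-S_\omega(t)}=p$
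satisfies $\partial_\omega t=\Phi_{\rm st}$. The $p$-quantile of the lifetime
therefore moves with velocity $a^{-1}e^t\Phi_{\rm st}$. If $\Phi_{\rm disp}>0$
everywhere, this velocity increases in $p$, and integration in $\omega$ gives the
dispersive order. For $\alpha<2$, Lemmas \ref{suff} and \ref{transfer} now give the
lower bound in (i).

For any $\alpha$, the dispersive order says that $e^t-e^{t^*}$ increases in $t$. On
$\Omega$ and for $\tau\in I^+$,
\[
e^t-e^{t^*}=(Ne^{-\tau}/\alpha)^{\nu}\,(t-t^*)(1+O(m^{-c})).
\]
The dispersive order also implies $S\ge S^*$. By Lemma \ref{nec}, it therefore
forces, on $\Omega$,
\begin{equation}\label{both}
\eta_\nu\ge-o(1)\quad\text{and}\quad\xi\ge-o(1)\qquad\text{on }I .
\end{equation}
For $\alpha<2$, \eqref{upper} gives the upper bound in (i). Theorem \ref{st} then
shows that $\theta_{1/\alpha}\ge3/16$.

Now let $\sigma\in(0,1)$ satisfy $\nu-\frac12\le\sigma^2$. By \eqref{eta} and
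\eqref{both}, the positive part of $\xi'$ is at most $\sigma^2\xi+o(1)$ on $I$.
Take points $\tau_0<\dots<\tau_T$ in $I$ with unit spacing, where $T\sim\log n$.
The Gaussian variable $\int_{\tau_0}^{\tau_T}\xi$ has variance $O(T)$, so it
exceeds $T/\sigma$ with probability at most $e^{-cT/\sigma^2}$. If it does not,
then, since $|\xi|\le(\log n)^{3/4}$ on $\Omega$,
\[
|\xi(\tau_0)|+\sum_{j=1}^T|\xi(\tau_j)-\xi(\tau_{j-1})|
\le2\sigma T+o(T)\le3\sigma T .
\]
This confines $(\xi(\tau_j))_{j\le T}$ to a set of volume
$(6\sigma T)^{T+1}/(T+1)!$. The spectral density of $\xi$ is bounded below on
$[-\pi,\pi]$. So the eigenvalues of the covariance matrix of this vector are at
least $c$, and its density is at most $C^{T+1}$. Consequently, for large $n$,
\[
\PP(X_{n:n}\ge_{\rm disp}X^*_{n:n})\le
e^{-cT/\sigma^2}+(C\sigma)^{T+1}+\PP(\Omega^c),
\]
where $c,C$ are absolute constants. If $\alpha\ge2$, then $\sigma$ can be taken
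arbitrarily small, which proves (ii). Taking $\sigma^2=\nu-\frac12$ proves the last
assertion of (i).
\end{proof}

We return to the two questions of the introduction.

\begin{corollary}\label{cond}
Under {\rm (S)}, in both the shape model and the scale model,
\begin{align*}
\PP\bigl(\bg\wm\bg^*\bigm|X_{n:n}\ge_{\rm st}X^*_{n:n}\bigr)&=n^{-1/16+o(1)},\\
\PP\bigl(X_{n:n}\ge_{\rm hr}X^*_{n:n}\bigm|\bg\wm\bg^*\bigr)
&\le n^{-(3\sqrt3-4)/16+o(1)}.
\end{align*}
The second bound also holds for the likelihood ratio, star and convex transform
orders.
\end{corollary}

\begin{proof}
Since $V'>0$, the function $K$ is decreasing and convex. So is
$\gamma\mapsto K(t+\log(\gamma/a))$. Hence $\bg\wm\bg^*$ implies $S\ge S^*$
\cite[Theorem 3.A.8]{moa}. For the shape model, and for the scale model with
$\alpha\le1$, this implication is \cite[Theorems 3.2 and 3.4]{bta}. The first
conditional probability is thus the ratio of the probabilities in Theorems
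\ref{maj} and \ref{st}. The other bounds follow from Theorems \ref{maj} and
\ref{lr} and Lemma \ref{pers}(iii).
\end{proof}

\subsection{Dependent samples with an Archimedean copula}

Let $\phi$ be a completely monotone Archimedean generator, so that it defines a
copula in every dimension, and let $\psi=\phi^{-1}$. Fix $\alpha,\lambda>0$. Given
the parameters, let $X_i\sim{\rm ENH}(\alpha,\lambda,\gamma_i)$ and
$X_i^*\sim{\rm ENH}(\alpha,\lambda,\gamma_i^*)$, and let both samples have the
survival copula generated by $\phi$. Put
\[
g(p)=p(1-p)\,\psi''(p)/|\psi'(p)|,\qquad0<p<1 .
\]
We use the following condition.

\medskip\noindent
{\bf (R)} The function $g$ is bounded on $(0,1)$, and $(1-p)\log(1-p)\,g'(p)$ is
bounded near $p=1$.
\medskip

For independence, $g(p)=1-p$. For the Clayton ($\kappa>0$), Gumbel ($\kappa\ge1$)
and Frank ($\kappa>0$) families, $g(p)$ equals, respectively,
\[
(1+\kappa)(1-p),\qquad(1-p)\Bigl(1-\frac{\kappa-1}{\log p}\Bigr),\qquad
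\frac{\kappa p(1-p)}{1-e^{-\kappa p}} .
\]
These functions are bounded and extend smoothly to $p=1$, so (R) holds for all of
them.

\begin{theorem}\label{series}
Under {\rm (S)} and {\rm (R)},
\begin{gather*}
\PP(X_{1:n}\le_{\rm st}X^*_{1:n})=n^{-3/16+o(1)},\\
\PP\bigl(\bg\wm\bg^*\bigm|X_{1:n}\le_{\rm st}X^*_{1:n}\bigr)=n^{-1/16+o(1)} .
\end{gather*}
\end{theorem}

\begin{proof}
Let $F_0$ be the distribution function of ${\rm ENH}(\alpha,\lambda,1)$. Put
\[
t=\log(-a\log F_0(x)),\qquad p=1-\exp(-e^t),\qquad K(t)=\psi(p).
\]
The survival function of $X_{1:n}$ at $x$ is $\phi(S(t))$. As $\phi$ is strictly
decreasing, the first event is $\{S\ge S^*\text{ on }\mathbb R\}$.

Here $V=-\log|\psi'(p)|+e^t-t$ and $dp/dt=-(1-p)\log(1-p)$, so
\[
V'(t)=e^t\{1+g(p)/p\}-1 .
\]
Since $p\sim e^t$ as $t\to-\infty$, $V'$ is bounded on $(-\infty,0]$. Since
$g\ge0$, condition (R) gives $V'\asymp e^t$ and $V''=O(e^t)$ as $t\to\infty$. Thus
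(K1) holds, and Corollary \ref{general} gives the first formula.

By \cite[Theorem 3.10]{bta}, $\bg\wm\bg^*$ implies
$X_{1:n}\le_{\rm st}X^*_{1:n}$. The second formula now follows from Theorem
\ref{maj}.
\end{proof}

\section{Conclusions}

Under the sampling scheme (S), weak supermajorization lies strictly between two
groups of stochastic orders in frequency. It detects only a fraction
$n^{-1/16+o(1)}$ of the stochastically ordered pairs, both for independent parallel
ENH systems and for series systems under the copulas satisfying (R). Among parallel
systems it is nevertheless polynomially more frequent than the hazard rate,
likelihood ratio, star and convex transform orders. For large $n$, almost every
weakly supermajorized pair is therefore a counterexample to each of these four
comparisons. With random scales, the dispersive order changes from polynomially to
superpolynomially rare at $\alpha=2$.

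For the star and convex transform orders we have proved only upper bounds. The
exact exponent of the dispersive order in the shape model, and the case in which
several parameters vary at once, are not treated here.

\begin{thebibliography}{99}
\bibitem{aho} I. Arab, M. Hadjikyriakou, P.E. Oliveira, Non-comparability with
respect to the convex transform order with applications, arXiv:1909.03024.
\bibitem{aho26} I. Arab, M. Hadjikyriakou, P.E. Oliveira, Stochastic ordering of
dependent systems under transformation models and Archimedean copulas,
arXiv:2604.26026.
\bibitem{bz} N. Balakrishnan, P. Zhao, Ordering properties of order statistics from
heterogeneous populations: a review with an emphasis on some recent developments,
Probab. Engrg. Inform. Sci. 27 (2013) 403--443.
\bibitem{bta} E. Bashkar, H. Torabi, M. Asadi, Stochastic comparisons of series and
parallel systems with heterogeneous components, arXiv:1704.06329.
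\bibitem{bep} P.J. Boland, E. El-Neweihi, F. Proschan, Applications of the hazard
rate ordering in reliability and order statistics, J. Appl. Probab. 31 (1994)
180--192.
\bibitem{cun} F.D. Cunden, J. Czartowski, G. Gramegna, A. de Oliveira Junior,
Relative volume of comparable pairs under semigroup majorization, arXiv:2410.23196.
\bibitem{dm} A. Dembo, S. Mukherjee, No zero-crossings for random polynomials and
the heat equation, Ann. Probab. 43 (2015) 85--118.
\bibitem{dpsz} A. Dembo, B. Poonen, Q.-M. Shao, O. Zeitouni, Random polynomials
having few or no real zeros, J. Amer. Math. Soc. 15 (2002) 857--892.
\bibitem{dkr} R. Dykstra, S. Kochar, J. Rojo, Stochastic comparisons of parallel
systems of heterogeneous exponential components, J. Statist. Plann. Inference 65
(1997) 203--211.
\bibitem{ffm} N. Feldheim, O. Feldheim, S. Mukherjee, Persistence and ball
exponents for Gaussian stationary processes, Comm. Pure Appl. Math. (2025).
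\bibitem{ftz} W. FitzGerald, R. Tribe, O. Zaboronski, Asymptotic expansions for a
class of Fredholm Pfaffians and interacting particle systems, Ann. Probab. 50
(2022); arXiv:2107.14504.
\bibitem{fr} S. Fried, On the restrictiveness of the hazard rate order,
arXiv:2009.02414.
\bibitem{jkm} V. Jain, M. Kwan, M. Michelen, Entangled states are typically
incomparable, arXiv:2406.03335.
\bibitem{kk} B.-E. Khaledi, S. Kochar, Some new results on stochastic comparisons
of parallel systems, J. Appl. Probab. 37 (2000) 1123--1128.
\bibitem{kt} S.C. Kochar, N. Torrado, On stochastic comparisons of largest order
statistics in the scale model, arXiv:1506.03258.
\bibitem{kx} S.C. Kochar, M. Xu, Comparisons of parallel systems according to the
convex transform order, J. Appl. Probab. 46 (2009) 342--352.
\bibitem{kmt} J. Koml\'os, P. Major, G. Tusn\'ady, An approximation of partial sums
of independent RV's, and the sample DF, I and II, Z. Wahrsch. Verw. Gebiete 32
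(1975) 111--131 and 34 (1976) 33--58.
\bibitem{lem} A.J. Lemonte, A new exponential-type distribution with constant,
decreasing, increasing, upside-down bathtub and bathtub-shaped failure rate
function, Comput. Statist. Data Anal. 62 (2013) 149--170.
\bibitem{moa} A.W. Marshall, I. Olkin, B.C. Arnold, Inequalities: Theory of
Majorization and Its Applications, 2nd ed., Springer, 2011.
\bibitem{mas} K. Masoumifard, Equivalence of the hazard rate and usual stochastic
orders for parallel systems, arXiv:1912.00798.
\bibitem{nh} S. Nadarajah, F. Haghighi, An extension of the exponential
distribution, Statistics 45 (2011) 543--558.
\bibitem{pp} G. Pledger, F. Proschan, Comparisons of order statistics and of
spacings from heterogeneous distributions, in: Optimizing Methods in Statistics,
Academic Press, 1971, 89--113.
\bibitem{ps} M. Poplavskyi, G. Schehr, Exact persistence exponent for the
2D-diffusion equation and related Kac polynomials, Phys. Rev. Lett. 121 (2018)
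150601.
\bibitem{ss} M. Shaked, J.G. Shanthikumar, Stochastic Orders, Springer, 2007.
\bibitem{sin} Ya.G. Sinai, Distribution of some functionals of the integral of a
random walk, Theoret. Math. Phys. 90 (1992) 219--241.
\bibitem{yu} Y. Yu, On stochastic comparisons of order statistics from
heterogeneous exponential samples, arXiv:1607.06564.
\end{thebibliography}

\end{document}
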